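\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{When is Cherry-Picking Hard?\\ A Complexity Dichotomy for Regular Unimodal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender holds independent noisy measurements of a single number and discloses some of them, hoping to convince a receiver that the number is positive. The receiver takes the report at face value. When the noise is Gaussian, the best report is found by sorting, a fact that has been attributed to statistical sufficiency. This paper classifies the problem for every smooth, strictly unimodal noise density that meets mild regularity and computability conditions, with the receiver's finitely supported prior given as input. If the density is log-concave \emph{to the left of its mode}, a report that is optimal up to exponentially small error can be found in polynomial time. Otherwise the task is NP-Hard, even when the receiver entertains only five values of the number. Thus cherry-picking Student's $t$ data is NP-Hard, and under a single skewed noise law it can be easy to argue that an effect is positive yet NP-Hard to argue that it is negative. For light right tails, capping the length of the report moves the boundary to full log-concavity. The hardness concerns high precision: for analytic noise on a bounded range, we give a quasi-polynomial approximation scheme.
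\end{abstract}

\section{Introduction}

A laboratory that reports some of its trials, or a firm that displays some of its ratings, can change minds without saying anything false. Anyone who wants to know how far such a sender could move an audience faces the same optimization problem as the sender: among exponentially many selections of the evidence, which is the most convincing?

\citet{wojtowicz} named this problem \emph{informational persuasion} and proposed its NP-Completeness as an explanation of why persuasion is costly. \citet{grastien} corrected the original reduction for explicitly listed probability spaces and showed that inducing certainty in such spaces is easy. In these reductions, the facts are arbitrary events, tailored to encode an exact cover instance. Statistical evidence is far more rigid. Indeed, Wojtowicz closes with Gaussian draws and a one-tailed hypothesis as an example of easy persuasion, credits its simplicity to sufficiency, and leaves the connection with statistical theory for future work.

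That example raises three questions: (1) if everything is kept except the Gaussian shape of the noise, when does cherry-picking remain easy; (2) does the answer change when the receiver will only read a limited number of facts; and (3) what does sufficiency contribute? For regular unimodal noise, as defined below, we answer the first question completely. Assuming $\mathrm{P}\neq\mathrm{NP}$, high-precision cherry-picking is easy exactly when the noise is log-concave on the side of its mode that is unfavorable to the sender. We answer the second for noise with a light right tail. As for the third, a sufficient statistic of fixed dimension is neither necessary nor sufficient for tractability, although it can help with approximation.

The closest classical result is due to \citet{milgrom}, who shows that under the monotone likelihood ratio property a higher signal is always better news, and that a sender limited to a few observations discloses the highest. For additive noise, that property is equivalent to log-concavity on the whole line \citep{lehmann}. Selection of the highest observations is also central to later theory and experiments \citep{ditillio,farina}. Without log-concavity, a higher signal can be worse news \citep{dawid,chambers}. This leaves the complexity of selection undetermined, and our dichotomy places densities that fail the property on both sides.

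Computational work has considered related objectives, including the design of signaling schemes \citep{dughmi}, the construction of teaching sets for Bayesian learners \citep{zhu}, the highlighting of features for a decision maker \citep{guo}, and the deletion of data to overturn an estimate \citep{broderick}. For least squares, the deletion problem has lower bounds driven by growing dimension \citep{moitra}. Here the parameter is one real number, the observations are conditionally i.i.d., and the noise law is fixed in advance. We know of no earlier hardness result or classification for persuasion in this setting.

\section{Sample Persuasion}

An unknown real number $\theta$ has prior $\pi$. The sender's facts are observations $x_1\le\dots\le x_n$, each equal to $\theta$ plus independent noise with a positive density $f$. The focal event is $E=\{\theta>0\}$. A \emph{report} is a set $R\subseteq\{1,\dots,n\}$. As in informational persuasion, the receiver conditions on the reported values and draws no inference from their selection. The resulting belief in $E$ is
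\[
P(R)=\frac{\int_{\theta>0}L_R\,d\pi}{\int L_R\,d\pi},
\qquad\text{where}\qquad L_R(\theta)=\prod_{i\in R}f(x_i-\theta).
\]

\begin{definition}[\textbf{Sample Persuasion}]
Fix $f$. The input consists of rational observations, a prior with finitely many rational atoms and rational masses, and an integer $t$ written in unary. The task is to find a report $R$ with $P(R)\ge\max_{R'}P(R')-2^{-t}$.
\end{definition}

The parameter $t$ is needed because $P(R)$ is usually irrational. Throughout, we write $\psi=\log f$ and $g=1/f$.

\begin{definition}[\textbf{Regular Noise}]
A positive density $f$ on $\mathbb R$ is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $\psi$ is $C^3$, and there is a mode $\mu$ with $\psi'>0$ on $(-\infty,\mu)$ and $\psi'<0$ on $(\mu,\infty)$;
\item[(R2)] $g$ is convex on a neighborhood of $\mu$ and on a neighborhood of $+\infty$;
\item[(R3)] $|\psi'|$ grows at most polynomially and, up to a fixed additive constant, $\psi(y)$ can be computed within $2^{-t}$ in time polynomial in $t$ and the length of the rational number $y$.
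\end{enumerate}
\end{definition}

Convexity of $g$ means $\psi''\le(\psi')^2$, so (R2) holds at any mode with $\psi''(\mu)<0$. It also holds in the right tails of the familiar Gaussian, exponential, and power-law families. The Gaussian, logistic, Cauchy, and Student's $t$ densities with rational parameters are all regular. For regular noise, $P(R)$ can be evaluated to $t$ bits in polynomial time: compute the logarithm of each atom's unnormalized posterior mass, subtract the largest, and exponentiate.

Our main result, Theorem~\ref{thm:main}, says that the complexity of sample persuasion depends only on whether $\psi$ is concave to the left of $\mu$. For an illustration, let the noise be $0.99\,N(0,1)+0.01\,N(3,1)$, which describes an instrument that occasionally reads high. With $\omega(y)=(1+99e^{4.5-3y})^{-1}$,
\[
\psi'(y)=-y+3\omega(y),\qquad \psi''(y)=-1+9\omega(y)(1-\omega(y)).
\]
The second derivative is positive on a single interval, approximately $(2.39,3.67)$, and $\psi'<-1$ there. Hence this density and its mirror image are both regular, and this density fails to be log-concave only to the right of its mode. Arguing optimally that $\theta>0$ takes polynomial time. Arguing optimally that $\theta<0$, which amounts to reflecting the noise, is NP-Hard.

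The reason for the asymmetry is that a sender who has skipped some high observations has two ways to use them. One can be \emph{swapped} for a lower observation, or several can be \emph{added} to the report. The classical argument uses only swaps. We show that, with log-concavity on the left, one of the two moves must work once enough observations have been skipped. Without it, the prior can be arranged to punish every change in the size of the report, leaving the sender with a subset sum problem.

\section{Formal Results}

Call a report a \emph{top set} if it is empty or has the form $\{i,i+1,\dots,n\}$.

\begin{theorem}\label{thm:main}
Let $f$ be regular, with mode $\mu$.
\begin{enumerate}
\item[(a)] Suppose $\psi$ is concave on $(-\infty,\mu]$. There is an integer $m$, depending only on $f$, such that for every prior and sample, some optimal report is a top set with at most $m$ members deleted. If in addition $1/f$ is convex, one can take $m=0$. In particular, sample persuasion is solvable in polynomial time.
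\item[(b)] Otherwise, sample persuasion is NP-Hard, even for priors with five atoms. For each fixed rational $p\in(0,1)$, so is deciding whether some report has $P(R)\ge p$.
\end{enumerate}
\end{theorem}

For Cauchy noise, $P(R)$ is rational and can be computed exactly, so the decision problem in (b) is NP-Complete.

\subsection*{Proof of (a): Polynomial Time}

Translating the noise and the observations together, we may assume $\mu=0$. The algorithm will use only the order of the observations, so it need not know $\mu$. Now $g'(0)=0$ and $g'>0$ on $(0,\infty)$. We first confine the failures of convexity of $g$ to a compact set.

\begin{lemma}\label{lem:compact}
There are constants $0<\alpha<\beta$ such that, whenever $0\le y<y'$ and $g'(y)>g'(y')$, both $y$ and $y'$ lie in $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
By (R2), $g'$ is nondecreasing on $[0,b_0]$ and on $[b_1,\infty)$ for some $0<b_0<b_1$. Moreover $g'\to\infty$, since otherwise $g$ would grow at most linearly and $f$ would not be integrable. A pair as in the statement has $y<b_1$ and $y'>b_0$. Thus $g'(y')<\max_{[0,b_1]}g'$, which bounds $y'$ from above. Also $g'(y)>\min_{[b_0,\infty)}g'>0=g'(0)$, which bounds $y$ away from zero.
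\end{proof}

The next lemma is the choice between swapping and adding.

\begin{lemma}\label{lem:exchange}
Let $i\in R$ and $j\notin R$, with $\delta=x_j-x_i\ge0$. Let $A$ be a set of indices outside $R\cup\{j\}$ such that $d_a=x_a-x_i\ge\delta$ for all $a\in A$. Suppose that
\[
H(y)=\bigl(g(y+\delta)-g(y)\bigr)\prod_{a\in A}g(y+d_a)
\]
is nondecreasing on $[0,\infty)$. Then at least one of $(R\setminus\{i\})\cup\{j\}$ and $R\cup\{j\}\cup A$ induces a belief of at least $P(R)$.
\end{lemma}

\begin{proof}
If $\delta=0$, the swap changes nothing, so assume $\delta>0$. Write $x=x_i$ and define the linear functional
\[
\Lambda(h)=\int\bigl(\mathbf 1[\theta>0]-P(R)\bigr)\,L_R(\theta)\,h(x-\theta)\,d\pi(\theta).
\]
Then $\Lambda(1)=0$. Say that $h$ \emph{crosses at $x$} if $h(y)\ge h(x)$ for $y<x$ and $h(y)\le h(x)$ for $y>x$. In that case $\Lambda(h)=\Lambda(h-h(x))\ge0$, because the latter integrand is nonnegative.

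A report with likelihood $L_R(\theta)h(x-\theta)$ is at least as good as $R$ exactly when $\Lambda(h)\ge0$. The swap and the addition correspond, respectively, to
\[
r(y)=\frac{f(y+\delta)}{f(y)}\qquad\text{and}\qquad s(y)=f(y+\delta)\prod_{a\in A}f(y+d_a).
\]
Both $\Lambda(r)$ and $\Lambda(s)$ are finite because $f$ is bounded. Note that $H=(1-r)/s$.

For $y\le0$ we have $\psi'(y+\delta)\le\psi'(y)$. This follows from concavity if $y+\delta\le0$, and from the signs of the two sides otherwise. So $r$ is nonincreasing on $(-\infty,0]$. Also $r(-\delta)>1$, and $r<1$ on $[0,\infty)$. Therefore $\{r<1\}=(z,\infty)$ for some $z\in(-\delta,0)$.

If $r(x)\ge1$, these facts show that $r$ crosses at $x$, and the swap works.

Suppose instead that $r(x)<1$, so that $x>z$ and $H(x)>0$. On $(-\infty,z]$ we have $H\le0$. On $(z,0]$, both $1-r$ and $1/s$ are positive and nondecreasing, the latter because $y+d_a\ge y+\delta>0$. Together with the hypothesis, this makes $H$ nondecreasing on $(z,\infty)$. Hence $H(y)\le H(x)$ for all $y<x$, and $H(y)\ge H(x)$ for all $y>x$. It follows that
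\[
r(y)+H(x)s(y)=1+s(y)\bigl(H(x)-H(y)\bigr)
\]
crosses at $x$. Thus $\Lambda(r)+H(x)\Lambda(s)\ge0$, and one of $\Lambda(r)$ and $\Lambda(s)$ is nonnegative.
\end{proof}

To finish the proof of (a), set
\[
C_1=\max_{[\alpha,\beta]}\frac{|g''|}{g'},\qquad c_1=\min_{[\alpha,2\beta]}\frac{g'}{g}>0,\qquad m=\lceil C_1/c_1\rceil .
\]
Among the optimal reports, choose $R$ with the largest sum of indices. If $R$ is empty, we are done. Otherwise let $i=\min R$, and let $J$ be the set of indices above $i$ that are missing from $R$. Suppose $|J|>m$. For $j\in J$, both moves in Lemma~\ref{lem:exchange} increase the sum of indices. We therefore reach a contradiction as soon as we verify the lemma's hypothesis.

If some $j\in J$ has $x_j-x_i\ge\beta$, take this $j$ and $A=\varnothing$. Then $H'(y)=g'(y+\delta)-g'(y)\ge0$ for $y\ge0$, by Lemma~\ref{lem:compact}.

Otherwise take $j=\min J$ and $A=J\setminus\{j\}$, so that $|A|\ge m$ and $\delta\le d_a<\beta$. For $y\ge0$, the derivative $H'(y)$ has the sign of
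\begin{equation}\label{eq:derivative}
\bigl(g'(y+\delta)-g'(y)\bigr)+\bigl(g(y+\delta)-g(y)\bigr)\sum_{a\in A}\frac{g'(y+d_a)}{g(y+d_a)} .
\end{equation}
The second term is nonnegative. If the first is negative, Lemma~\ref{lem:compact} gives $[y,y+\delta]\subseteq[\alpha,\beta]$, and so $y+d_a\in[\alpha,2\beta]$. Integrating $|g''|\le C_1g'$ shows that the first term is at least $-C_1(g(y+\delta)-g(y))$, while the sum over $A$ is at least $mc_1\ge C_1$. So \eqref{eq:derivative} is nonnegative, as required.

Hence $|J|\le m$. If $g$ is convex, the hypothesis of Lemma~\ref{lem:exchange} holds with $A=\varnothing$ for every $j\in J$, so $J$ is empty. The algorithm evaluates each of the $O(n^{m+1})$ candidate reports within $2^{-t-1}$ and returns the best. \qed

\subsection*{Proof of (b): NP-Hardness}

We place all the observations in a tiny cluster. To second order, the posterior then depends on the size of the report, the sum of its displacements, and the sum of their squares. We need a prior that favors one size, favors one sum, and ignores the sum of squares. Such a prior comes from the geometry of the plane curve
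\[
\gamma(y)=\bigl(\psi'(y),\psi''(y)\bigr).
\]

\begin{lemma}\label{lem:triangle}
There are rationals $y_0<y_1<y_2<y_3$ such that $\gamma(y_0)$ lies in the interior of the triangle with vertices $\gamma(y_1),\gamma(y_2),\gamma(y_3)$, and $f(y_j)>f(y_0)$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
By assumption, $\psi''>0$ at some point to the left of $\mu$. Let $(a,b)$ be the maximal interval around that point on which $\psi''>0$, allowing $a=-\infty$. Since $\psi'$ increases on this interval and $\psi'(\mu)=0$, we have $b<\mu$ and $\psi''(b)=0$. Let $c=\lim_{y\downarrow a}\psi'(y)\ge0$. As $\psi'(b)>c$, there is a last point $z\in(b,\mu]$ with $\psi'(z)=c$, and $\psi'<c$ on $(z,\infty)$. On $(a,b)\cup(z,\infty)$, define
\[
\sigma(y)=\frac{\psi''(y)}{\psi'(y)-c}=\frac{d}{dy}\log|\psi'(y)-c| .
\]
This function is positive on $(a,b)$. It also takes positive values arbitrarily close to $z$, since the logarithm tends to $-\infty$ as $y\downarrow z$. We claim that there are $y_1\in(a,b)$ and $y_3>z$ with
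\[
0<\sigma(y_3)<\sigma(y_1).
\]

If $a$ is finite, then $c>0$ and so $z<\mu$. Choose $y_3\in(z,\mu)$ with $\sigma(y_3)>0$. The logarithm also tends to $-\infty$ as $y\downarrow a$, so $\sigma$ is unbounded above on $(a,b)$, and a suitable $y_1$ exists.

If $a=-\infty$, choose any $y_1<b$. Were there no suitable $y_3$, continuity would force $\sigma\ge\sigma(y_1)>0$ on all of $(z,\infty)$. Then $|\psi'|$ would grow exponentially, contrary to (R3). This proves the claim.

Put $y_2=b$, $\sigma_1=\sigma(y_1)$, and $\sigma_3=\sigma(y_3)$. The three vectors $\gamma(y_j)-(c,0)$ are positive multiples of $(1,\sigma_1)$, $(1,0)$, and $(-1,-\sigma_3)$. These span the plane and satisfy
\[
\sigma_3\,(1,\sigma_1)+(\sigma_1-\sigma_3)\,(1,0)+\sigma_1\,(-1,-\sigma_3)=0
\]
with positive coefficients. So $(c,0)$ is interior to the triangle.

If $a$ is finite, take $y_0=a$. Then $\gamma(y_0)=(c,0)$, and $f(y_j)>f(y_0)$ because all four points lie to the left of $\mu$. If $a=-\infty$, the mean value theorem gives a sequence tending to $-\infty$ along which $\psi''\to0$. Along it, $\gamma\to(c,0)$ and $f\to0$, so a late enough term serves as $y_0$. All the required conditions are open, so the four points can be made rational.
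\end{proof}

For a point $y_j$, write
\[
u_j=\psi(y_j)-\psi(y_0),\qquad (v_j,w_j)=\gamma(y_j)-\gamma(y_0).
\]

\begin{lemma}\label{lem:weights}
There are a rational $y_4>y_3$ and positive weights $\lambda_1,\dots,\lambda_4$ summing to one such that, with $M(\ell)=\sum_j\lambda_je^{\ell u_j}$ and $V=\sum_j\lambda_jv_j^2$,
\[
\sum_j\lambda_jv_j=\sum_j\lambda_jw_j=0,\qquad V>0,\qquad M(1)>1,\qquad M(-1)>1 .
\]
The weights and $V$ can be computed to $t$ bits in time polynomial in $t$.
\end{lemma}

\begin{proof}
We first find a sequence $y\to\infty$ along which $f(y)\gamma(y)\to0$. Let $h=\sqrt f$ and $q=-h'$, so that $q>0$ beyond $\mu$. Since $h\to0$, the mean value theorem gives arbitrarily large points $z$ at which $q(z)$ is arbitrarily small. For such a point, with $z>\mu+1$ and $q(z)<1$, minimize $q(y)+\sqrt{q(z)}\,(y-z)^2$ over $[z-1,z+1]$. The values at the endpoints exceed the value at $z$, so a minimizer $y$ is interior. It satisfies $q(y)\le q(z)$ and $|q'(y)|\le2\sqrt{q(z)}$. Thus $h$, $h'$, and $h''$ all tend to zero along a sequence of these minimizers, and so does
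\[
f\gamma=\bigl(2hh',\;2hh''-2(h')^2\bigr).
\]

For $y_4$ in this sequence, put $\lambda_4=2f(y_4)/f(y_0)$ and determine $\lambda_1,\lambda_2,\lambda_3$ from the nonsingular linear system
\[
\sum_{j=1}^4\lambda_j\,\bigl(1,\gamma(y_j)\bigr)=\bigl(1,\gamma(y_0)\bigr).
\]
This gives the required equalities. As $y_4\to\infty$, the fourth term tends to zero, so $(\lambda_1,\lambda_2,\lambda_3)$ tends to the barycentric coordinates of $\gamma(y_0)$ in the triangle. These are positive, and $u_1,u_2,u_3>0$. For large $y_4$, therefore, all the weights are positive and $M(1)>1$. Both properties survive moving $y_4$ to a nearby rational and recomputing the weights. Moreover $M(-1)>\lambda_4e^{-u_4}=2$, and $V>0$ because the triangle is nondegenerate.

Finally, the weights and $V$ are fixed rational functions of $e^{u_4}$ and of the values of $\psi'$ and $\psi''$ at five fixed rational points. Since $\psi'''$ is locally bounded, finite differences and (R3) compute those values to $t$ bits in polynomial time.
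\end{proof}

\noindent\textbf{The reduction:} We start from the following problem. Given integers $a_1,\dots,a_{2k}$, do some $k$ of them sum to zero? This is NP-Hard by reduction from \textsc{Partition} \citep{garey}: given $b_1,\dots,b_k$, append $k$ zeros and put $a_i=2kb_i-\sum_lb_l$. We may assume the $a_i$ are sorted.

The points $y_j$ and weights $\lambda_j$ depend only on $f$. Fix a rational $x^*\in(y_0,y_1)$ and a small rational $\delta_0>0$, also depending only on $f$. Let $N=1+\sum_i|a_i|$ and $\delta=\delta_0/N^3$. The observations and atoms are
\[
x_i=x^*+\delta a_i\quad(1\le i\le2k),\qquad \theta_j=x^*-y_j\quad(0\le j\le4).
\]
Only $\theta_0$ is positive. Postponing rounding, define the prior by
\[
\frac{\pi(\theta_j)}{\pi(\theta_0)}=\rho\,\lambda_je^{-ku_j}\quad(1\le j\le4),
\qquad\text{where}\quad \rho=\frac{1-p}{p\,(1+V\delta^2/4)} .
\]

For a report $R$, let $S=\sum_{i\in R}a_i$ and $Q=\sum_{i\in R}a_i^2$. Since $x_i-\theta_j=y_j+\delta a_i$, Taylor's theorem shows that the posterior odds against $E$ equal $\rho\,\Phi(R)$, where
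\begin{equation}\label{eq:odds}
\Phi(R)=\sum_{j=1}^4\lambda_j\exp\Bigl((|R|-k)u_j+\delta Sv_j+\tfrac12\delta^2Qw_j+O(\delta^3N^3)\Bigr).
\end{equation}
The implied constant depends only on $f$. Note that $|S|\le N$, $Q\le N^2$, $\delta N\le\delta_0$, and $\delta^3N^3=\delta_0\delta^2$.

Suppose $|R|\ne k$. The function $M$ is convex and $M(0)=1$. Hence $M(\ell)\ge M(1)>1$ for $\ell\ge1$, and $M(\ell)\ge M(-1)>1$ for $\ell\le-1$. If $\delta_0$ is small enough,
\[
\Phi(R)\ge e^{-O(\delta_0)}M(|R|-k)\ge1+\tfrac38V\delta^2 .
\]

Suppose $|R|=k$, and expand the exponentials in \eqref{eq:odds}. By Lemma~\ref{lem:weights}, the terms linear in $S$ and in $Q$ cancel, leaving
\[
\Phi(R)=1+\tfrac12V\delta^2S^2+O(\delta_0\delta^2).
\]
Choose $\delta_0$ so that the error is at most $V\delta^2/8$ in absolute value.

Since $S$ is an integer, we conclude that $\Phi(R)\le1+\frac18V\delta^2$ when $|R|=k$ and $S=0$, while $\Phi(R)\ge1+\frac38V\delta^2$ for every other report. The belief $p$ corresponds to $\Phi=1+\frac14V\delta^2$. So, for a constant $c_2>0$ depending only on $f$ and $p$, solutions have $P(R)\ge p+2c_2\delta^2$ and all other reports have $P(R)\le p-2c_2\delta^2$.

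The prior ratios lie between $e^{-O(k)}$ and $e^{O(k)}$. In polynomial time, we can therefore replace them by rationals with relative error at most a small constant times $\delta^2$. This changes each $P(R)$ by at most $c_2\delta^2$, and so the decision problem is NP-Hard. Finally, choose $t=O(\log N+1)$ with $2^{-t}<c_2\delta^2$. If a solution exists, then every report within $2^{-t}$ of the optimum is a solution. Hence sample persuasion is NP-Hard. \qed

\subsection*{Sorting Is Not Enough}

The deletions in Theorem~\ref{thm:main}(a) cannot be dispensed with, and no single $m$ serves all tractable densities. Consider
\[
f_\tau(y)\propto\exp(-y^4+3y^3-\tau y^2).
\]
Here $\psi'(y)=-y(4y^2-9y+2\tau)$ and $\psi''(y)=-12y^2+18y-2\tau$. For rational $\tau>81/32$, this density is regular, has mode $0$, and is log-concave on $(-\infty,0]$.

\begin{proposition}\label{prop:worst}
For every $m\ge1$, there are a rational $\tau>81/32$, a prior with four atoms, and $m+1$ observations such that, under noise $f_\tau$, the only optimal report is the smallest observation alone.
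\end{proposition}

\begin{proof}
Unique optimality is a finite set of strict inequalities. By continuity, it is enough to construct the example at $\tau=81/32$, where $\psi'(y)=-4y(y-\frac98)^2$. Fix $y_0<0$ with $f(y_0)\le f(\frac98)/2$. For $z\in(0,\frac98)$, let $\kappa=4m|\psi'(z)|$ and
\[
T(h)=h'(z)+\kappa\bigl(h(z)-h(y_0)\bigr).
\]
For $1\le\ell\le m$, we have $T(f^\ell)\ge f(z)^\ell(\kappa/2-\ell|\psi'(z)|)>0$. As $z\uparrow\frac98$, the ratio $\psi''(z)/|\psi'(z)|$ tends to infinity, so we can fix $z$ with $T(\psi')>0$.

Now modify $T$ twice. First add the term $\sqrt{f(y_1)}\,(h(y_1)-h(z))$. For large $y_1$, this preserves the inequalities above and makes $T(1/f)>0$. Then replace $h'(z)$ by $(h(z+\xi)-h(z))/\xi$, with $\xi>0$ small enough to preserve all these inequalities and to ensure $1/\xi>\kappa$ and $z+\xi<y_1$. The result is $T=\nu_--\nu_+$, where $\nu_+$ and $\nu_-$ are positive measures of equal mass, supported on $\{y_0,z\}$ and $\{z+\xi,y_1\}$ respectively.

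Let $x=z+\xi/2$. For each of the four support points $y$, give $\theta=x-y$ prior mass proportional to $\nu_\pm(\{y\})/f(y)$. The positive atoms are those coming from $\nu_+$. Reporting $\ell+1$ copies of $x$ yields odds $\nu_-(f^\ell)/\nu_+(f^\ell)$ against $E$. These odds equal $1$ for $\ell=0$ and exceed $1$ for $\ell=-1,1,\dots,m$. Since $T(\psi')>0$, the single observation $x+\delta$ also yields odds above $1$ for small $\delta>0$. The sample consisting of $x$ and $m$ copies of $x+\delta$ therefore has the required property when $\delta$ is small.
\end{proof}

\subsection*{Limited Attention}

In \emph{capped} sample persuasion, the input also contains an integer $K$, and only reports with $|R|\le K$ are allowed. A cap can block the addition in Lemma~\ref{lem:exchange}, and this moves the boundary.

\begin{theorem}\label{thm:cap}
Let $f$ be regular, with $\psi'(y)\to-\infty$ as $y\to\infty$. Capped sample persuasion is solvable in polynomial time if $f$ is log-concave on all of $\mathbb R$. Otherwise it is NP-Hard, even for priors with five atoms.
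\end{theorem}

\begin{proof}
\textbf{Polynomial time:} This is the classical monotone likelihood ratio argument. If $\psi$ is concave, the function $r$ in the proof of Lemma~\ref{lem:exchange} is nonincreasing everywhere. Upward swaps then never hurt, so a top set of size at most $K$ is optimal.

\medskip\noindent\textbf{NP-Hard:} If $\psi$ is not concave on $(-\infty,\mu]$, apply Theorem~\ref{thm:main} with $K=n$. Otherwise, let $(a,b)$ be a maximal interval on which $\psi''>0$. Then $a\ge\mu$. Because $\psi'\to-\infty$, the endpoint $b$ is finite, and there is a last point $z>b$ at which $\psi'$ equals $c=\psi'(a)$. The proof of Lemma~\ref{lem:triangle} for finite $a$ now applies, with any $y_3>z$ such that $\sigma(y_3)>0$. It gives every conclusion except the inequalities $f(y_j)>f(y_0)$. In turn, Lemma~\ref{lem:weights} gives every conclusion except $M(1)>1$. The reduction used that inequality only to exclude reports with $|R|>k$, and the cap $K=k$ excludes them instead.
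\end{proof}

\subsection*{Approximation}

Our reduction uses observations and atoms in a fixed bounded interval, and its gap is exponentially small. For analytic noise, the next result shows that the gap on such instances cannot be made inverse polynomial, unless NP has quasi-polynomial algorithms. The proof combines polynomial approximate sufficient statistics \citep{huggins} with the standard method of rounding and dynamic programming \citep{ibarra}.

\begin{theorem}\label{thm:approx}
Let $f$ be regular and real analytic, and fix a positive integer $D$. On inputs of length $I$ whose observations and atoms lie in $[-D,D]$, a report within $\varepsilon\in(0,\frac12]$ of the optimum can be found in time $I^{O(1)}(n/\varepsilon)^{O(\log(n/\varepsilon))}$. If $\psi$ is a polynomial, the time is polynomial in $I$ and $1/\varepsilon$. Both bounds also hold with a cap.
\end{theorem}

\begin{proof}
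A function analytic on a compact interval has degree-$d$ polynomial approximations whose uniform error decays geometrically in $d$ \citep[Theorem~8.2]{trefethen}. So some polynomial $q$ of degree $d=O(\log(n/\varepsilon))$ satisfies $|\psi-q|\le\varepsilon/(16n)$ on $[-2D,2D]$. For $|\theta|\le D$, the polynomial $z\mapsto q(Dz-\theta)$ is bounded by a constant on $[-1,1]$. Expanding it in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $B=2^{O(d)}$.

Let $G=\lceil8nB/\varepsilon\rceil$, and assign observation $i$ the integer vector $(\lfloor G(x_i/D)^\ell\rfloor)_{\ell=0}^d$. Two reports with the same vector sum have the same size, and their sums of $(x_i/D)^\ell$ differ by at most $n/G$. At every atom, their log-likelihoods therefore differ by at most $Bn/G+\varepsilon/8\le\varepsilon/4$. Hence the beliefs they induce differ by at most $\varepsilon/8$.

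Process the observations one at a time, keeping one report for each attainable vector sum. There are at most $(2nG+1)^{d+1}$ sums. Evaluate the surviving reports of permitted size within $\varepsilon/4$, and return the best. If $\psi$ is a polynomial, take $q=\psi$, so that $d$ and $B$ are constants.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} shows that hardness does not require facts that interact in elaborate ways. Repeated measurements of one quantity with Student's $t$ errors are enough. For symmetric regular noise, the criterion reduces to ordinary log-concavity, so that the densities for which sorting always works are, unless $\mathrm P=\mathrm{NP}$, the only tractable ones. Skewed noise behaves differently. Two advocates with the same instrument can face problems of different complexity, and by Proposition~\ref{prop:worst} even the advocate with the easy problem may do best by disclosing only the lowest measurement. By Theorem~\ref{thm:cap}, a limit on the number of exhibits can remove that advocate's advantage, as it does for the instrument that occasionally reads high.

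The results also clarify the role of sufficiency. Under the density proportional to $\exp(-y^4-3y^3-3y^2)$, the size of a report and its first three power sums form a sufficient statistic. The density is regular with mode $0$, but $\psi''>0$ on $(-1,-\frac12)$, so persuasion is NP-Hard. Under logistic noise, the entire ordered sample is minimal sufficient \citep{casella}, yet sorting solves the problem. What the sufficient statistic provides in the quartic example is the fully polynomial approximation scheme of Theorem~\ref{thm:approx}.

The hardness results are worst-case statements. They use a tightly clustered sample and a prior, chosen by the reduction, whose masses are exponentially unequal. We have not determined the complexity under a fixed Gaussian or flat prior. Nor have we classified multimodal noise, or capped persuasion with a heavy right tail. It is also open whether the quasi-polynomial bound of Theorem~\ref{thm:approx} can be made polynomial for Cauchy noise.

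\end{document}
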